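# LineGuard: Certified Multi-label Stability at Attacker-Chosen Inputs from PPAD Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed multi-label classifier predicts $k$ out of $c$ labels by voting over noisy copies of an input. Its certificate depends on the input. An attacker who also chooses the input can pick one where an arbitrarily small perturbation replaces every label. We propose LineGuard, which prevents this by changing only the voting rule.

Assume that PPAD is hard on average, that $k$ and $c$ are polynomial in the security parameter with $k$ sufficiently large, and that the base classifier is efficient and predicts at most $k$ labels. At every input that a polynomial-time white-box attacker can find, all but a fraction $O((c/k)^\nu(R/\sigma+\varepsilon)^{1-\nu})$ of the predicted labels then survive every perturbation of $\ell_2$-norm at most $R$. Here $\sigma$ is the noise level and $\nu,\varepsilon>0$ are arbitrarily small constants. The rule never abstains, and it departs from top-$k$ voting only among nearly tied labels.

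The exponent cannot exceed $1$. The hardness assumption is also necessary for deterministic classifiers: on a simple task, every accurate one has inputs where a quarter of its labels can be replaced, and finding them is in PPAD. Our results are asymptotic, with large constants.

## 1 Introduction

Randomized smoothing [1] turns any classifier into one with a certificate against bounded perturbations. MultiGuard [2] brought it to multi-label classification. It predicts the $k$ labels that a base classifier outputs most often under Gaussian noise. Its *certified intersection size* bounds how many labels from a given set remain predicted under attack.

However, the certificate may be empty. Suppose the base classifier outputs one set of $k$ labels for $x\ge0$ and a disjoint set for $x<0$. Near $x=0$, an arbitrarily small perturbation replaces the whole smoothed prediction. This matters whenever the attacker creates the content, for example when it submits one image for review and later uses a near-identical copy.

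For a single label this weakness cannot be removed, because bisection finds the decision boundary. With many labels there is another possibility: the prediction could change a few labels at a time. We therefore ask whether a large certified intersection size can be guaranteed *at whatever input the attacker presents*.

**Our work:** We show that, for large $k$, the answer depends on the attacker's computational power. Against unbounded attackers it is negative. On a task with $k$ independent attributes, Brouwer's theorem forces every accurate deterministic classifier to have points where $k/4$ labels change at once.

Against efficient attackers it is positive, if PPAD is hard on average. LineGuard has a public key, which is an instance of the PPAD-complete problem End-of-Line. On every input, its computation either establishes a strong certificate or solves that instance. The certificate itself is unconditional. Hardness is used only to show that inputs without a certificate cannot be found.

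There are two challenges. First, the hard fixed-point problem of [9] keeps only a small fraction of the coordinates away from their thresholds, while we need almost all of them. We amplify the fraction by repeated hashing and reweighting. Second, the Lipschitz constants of the repetitions multiply, which gives a poor dependence on $R$. We solve this with a tree of separate instances, in which finer scales do not depend on the choices made at coarser scales.

Our contributions are as follows:

- We give a voting rule that, for large $k$, either solves its key or certifies all but a nearly linear fraction of its labels, up to a factor $(c/k)^\nu$ and a small additive term (Theorem 1).
- We give a variant with a worse exponent whose additive loss is only linear in the security parameter (Theorem 2).
- We show that the first exponent and the second additive loss are nearly optimal. We also show that attacking a given deterministic classifier is PPAD-complete (Theorem 3).

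## 2 Background and Related Work

**Existing provably robust defenses:** Smoothing certificates are known for one label [1], top-$k$ predictions [3], label sets [2], and multiple outputs [4]. Derivative information can tighten them [5]. All of these can be vacuous at a chosen input. Globally robust networks [6] cover every input, but do so by abstaining near decision boundaries.

**Robustness from computational hardness:** Garg et al. [7] constructed tasks on which bounded attackers are weaker than unbounded ones. Their inputs carry digital signatures, and they ask whether hardness can help on practical tasks. Our construction leaves the task and the base classifier unchanged. Our goal differs from theirs, however. We certify stability at attacker-chosen inputs, while they bound the error on randomly drawn inputs.

**Hardness of fixed points:** PPAD was introduced by Papadimitriou [10]. It is hard on average under standard assumptions, such as subexponential LWE [11]. Our Lemma 1 adapts the path construction of Hirsch, Papadimitriou and Vavasis [8] and Rubinstein's use of error-correcting codes [9]. We prove it because we need a different pair of norms. The reweighting in Lemma 2 is an instance of multiplicative weights [12].

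The cubical Sperner problems of [13, 14] ask for a cell in which *every* coordinate changes sign. Rubinstein's result [9] corresponds to all but a small constant fraction of the coordinates, at constant mesh. Gao et al. [15] show that finding even three colors in a simplex is hard, at exponentially small mesh. In the cubical setting, our Theorem 3 gives hardness for an arbitrarily small constant fraction at constant mesh.

## 3 Our LineGuard

### 3.1 Building our LineGuard

**Label probability:** A base classifier $f$ outputs $k'\le k$ labels from $[c]$. Let $p_i(\mathbf x)=\Pr(i\in f(\mathbf x+\epsilon))$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$. Then $\sum_ip_i(\mathbf x)=k'$. Bounding the total variation distance between two Gaussians gives
$$\|p(\mathbf x+\delta)-p(\mathbf x)\|_\infty\le\|\delta\|_2/\sigma.\tag{1}$$

**Voting rule and core:** A voting rule $G$ maps each $p\in[0,1]^c$ to a set of $k$ labels. The smoothed classifier is $g_k(\mathbf x)=G(p(\mathbf x))$. We call $G$ *$\gamma$-faithful* if
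$$j\in G(p),\ i\notin G(p)\quad\Longrightarrow\quad p_i<p_j+\gamma.$$
Such a rule agrees with top-$k$ voting whenever the $k$th and $(k+1)$th largest probabilities differ by at least $\gamma$. We define
$$\mathrm{Core}(p,r)=\bigcap_{\|q-p\|_\infty\le r}G(q).$$
If $|\mathrm{Core}(p(\mathbf x),R/\sigma)|\ge k-m$, then (1) certifies, for any set $L(\mathbf x)$ of ground truth labels,
$$\min_{\|\delta\|_2\le R}|L(\mathbf x)\cap g_k(\mathbf x+\delta)|\ \ge\ |L(\mathbf x)\cap g_k(\mathbf x)|-m.$$

**The key:** A $\lambda$-bit End-of-Line instance $\mathcal I$ consists of successor and predecessor circuits for a loopless directed graph on $\{0,1\}^\lambda$. All in-degrees and out-degrees are at most one. The vertex $0$ has an outgoing edge and no incoming edge. A *solution* is any other vertex with exactly one incident edge.

We describe the rule in four steps. The constants $K,B,t$ and the integer $J=O(\lambda)$ are fixed in Appendix A.

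**Step 1 (a hard map):** From $\mathcal I$, Lemma 1 builds a Lipschitz map $F:\mathbb R^D\to[-1,1]^D$ with $D=\Theta(\lambda)$. Any approximate fixed point of $F$ reveals a solution.

**Step 2 (sharpening):** Let $h\in[-2,2]^n$. A public table assigns each coordinate $i$ an independent uniform bucket $\pi_s(i)\in[D]$ in each round $s$. All weights $w_i$ start at $1$.

In round $s$, let $\zeta_u$ be the $w$-weighted mean of $h$ over bucket $u$, or $0$ if the bucket is empty. Put $y=F(\zeta)$. For $u=\pi_s(i)$, update simultaneously
$$h_i\leftarrow\mathrm{clip}_{[-2,2]}\big(K(h_i-y_u)\big),\qquad w_i\leftarrow w_i\Big(1+\frac{|\zeta_u-y_u|-|h_i-y_u|}{6}\Big).\tag{2}$$
We write $H_s(h)$ for the vector after $s$ rounds.

**Step 3 (a tree of windows):** Suppose each label has a real score $z_i$. Add dummy labels of score $-1$ until the number of labels is a multiple of $J^T$. Split the labels recursively into $J$ equal parts, to depth $T$.

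For a node $V$ and a closed interval $W$, we define a set $A(V,W)$ satisfying
$$\{i\in V:z_i\ge\max W\}\subseteq A(V,W)\subseteq\{i\in V:z_i>\min W\}.\tag{3}$$
At a leaf we take the left-hand set. At an internal node with children $V_1,\dots,V_J$, cut $W$ from left to right into equal closed intervals $W_1,\dots,W_B$. Define
$$M(V,W)=\sum_{i\in V}e^{-\mathrm{dist}(z_i,W)/|W|},\qquad h_{jb}=\max\Big\{-2,\ 2-4\ln\frac{M(V_j,W_b)}{\min_{b'}M(V_j,W_{b'})}\Big\}.$$
Apply Step 2 with $n=JB$, and put $v_{jb}=(H_{t+1}(h)_{jb}+2)/4\in[0,1]$.

For a child $V_j$, write $A_b=A(V_j,W_b)$. By (3), $A_1\supseteq\dots\supseteq A_B$. Order $V_j$ by decreasing number of these sets containing the label, with ties broken by index. Each $A_b$ is then a prefix. Compute
$$\chi_j=\max_b\big(v_{jb}|A_b|+(1-v_{jb})|A_B|\big)$$
to within $1/4$, round to the nearest integer, and take the prefix of that length. The set $A(V,W)$ is the union of these $J$ prefixes. Each lies between $A_B$ and $A_1$, so (3) is preserved.

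**Step 4 (exactly $k$ labels):** Let $\bar p_i=p_i+\frac\gamma2\mathbb I(i\le k)$, and let $\tau$ be the $k$th largest entry of $\bar p$. Put $z_i=\bar p_i-\tau$ and $\omega=\gamma/(8\ln(ec/k))$. At the root $V$, set
$$A^+=A(V,[0,\omega]),\qquad A^-=A(V,[-\omega,0]).$$
By (3), $A^+\subseteq A^-\subseteq[c]$ and $|A^+|<k\le|A^-|$. The output $G(p)$ consists of $A^+$ and the $k-|A^+|$ labels of smallest index in $A^-\setminus A^+$.

Selected labels have score above $-\omega$, and omitted labels have score below $\omega$. Since $2\omega+\gamma/2<\gamma$, the rule is $\gamma$-faithful.

### 3.2 Deriving the Certified Intersection Size

**Derivation sketch:** Suppose no solution is found. In every round of Step 2, a constant fraction of the buckets then have $y_u$ far from $\zeta_u$. A coordinate that stays undecided in such a bucket gains weight. Since the total weight never grows, few coordinates stay undecided for long.

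In Step 3, almost every child therefore commits to one subinterval, which holds only an $O(1/B)$ share of its mass $M$. Shrinking the window by a factor $B$ thus shrinks the number of endangered labels by nearly the same factor.

**Theorem 1 (Certificate or solution).** *For all $\nu\in(0,1)$ and $\gamma\in(0,1]$ there is a constant $C=C(\nu,\gamma)$ with the following property. Let $\mathcal I$ be a $\lambda$-bit End-of-Line instance, let $T\ge1$ be an integer, and let $c\ge k\ge(C\lambda)^T$. The rule $G$ is $\gamma$-faithful, is deterministic given the table, and runs in time $\mathrm{poly}(c,|\mathcal I|)$.*

*With probability at least $1-2^{-\lambda}$ over the table, the following holds for every $p\in[0,1]^c$ with $\sum_ip_i\le k$. Either the computation of $G(p)$ finds a solution of $\mathcal I$, or*
$$|\mathrm{Core}(p,r)|\ \ge\ k\Big(1-C\,(c/k)^{\nu}\,(r+2^{-T})^{1-\nu}\Big)\quad\text{for all }r\ge0.\tag{4}$$

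*Proof.* See Appendix A. ∎

**Theorem 2 (Small additive loss).** *There are absolute constants $a_0,C_0>0$ with the following property. For all $\gamma\in(0,1]$, $c>k\ge1$, and $\lambda$-bit instances $\mathcal I$, there is a $\gamma$-faithful rule that is deterministic given a public random table. It runs in time $\mathrm{poly}(c,|\mathcal I|)$ and evaluates the circuits of $\mathcal I$ only $O(\log c)$ times.*

*With probability at least $1-2^{-\lambda}$ over the table, for every $p\in[0,1]^c$ the computation either finds a solution of $\mathcal I$, or*
$$|\mathrm{Core}(p,r)|\ \ge\ k-C_0\big(c\,(r/\gamma)^{a_0}+\lambda\big)\quad\text{for all }r\ge0.\tag{5}$$

*Proof.* See Appendix B. ∎

We add several remarks:

- One rule serves all radii. For each radius, a single set of labels survives all perturbations.
- MultiGuard's certificate is retained up to a margin $\gamma$, without any assumption. The two sides of the inequality in [2, Theorem 1] bound the $e$th largest perturbed probability in $L(\mathbf x)$ and the $(k-e+1)$th largest outside it. If they are at least $\gamma$ apart, every $\gamma$-faithful rule keeps $e$ labels of $L(\mathbf x)$.
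- Gaussian noise enters only through (1). For another smoothing scheme, $R/\sigma$ can be replaced by any bound on the total variation distance between the clean and perturbed noisy inputs.
- The theorems certify stability. They cannot make an incorrect prediction correct.

### 3.3 Computing the Certified Intersection Size

**Estimating label probabilities:** Evaluate $f$ on $\lceil4^T\ln(2c/\alpha)/2\rceil$ noisy copies of $\mathbf x$, and let $\hat p$ be the vector of label frequencies. Then $\sum_i\hat p_i=k'$. By Hoeffding's inequality, $\|\hat p-p(\mathbf x)\|_\infty\le2^{-T}$ with probability at least $1-\alpha$.

**Complete algorithm:** Output $G(\hat p)$. If no solution was found, report (4) with $r=R/\sigma+2^{-T}$. Adding another $2^{-T}$ to $r$ also covers the Monte Carlo prediction at $\mathbf x+\delta$, whenever that estimate is equally accurate.

We say that PPAD is *hard on average* if some polynomial-time sampler produces $\lambda$-bit instances that every polynomial-time algorithm solves with only negligible probability.

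**Corollary 1.** *Suppose PPAD is hard on average, and draw $\mathcal I$ from the hard sampler. In the setting of Theorem 1, let $c\le\mathrm{poly}(\lambda)$, and let $f$ be any polynomial-time base classifier with $k'\le k$. Let a polynomial-time attacker choose $\mathbf x$ after seeing $f$, $\mathcal I$, and the table. Except with negligible probability, for every $R\ge0$,*
$$\Big|\bigcap_{\|\delta\|_2\le R}g_k(\mathbf x+\delta)\Big|\ \ge\ k\Big(1-2C\,(c/k)^\nu\,(R/\sigma+2^{-T})^{1-\nu}\Big).$$

*Proof.* Run the attacker, followed by the algorithm above with $\alpha=2^{-\lambda}$. This takes polynomial time, since $2^T\le k$. It therefore finds a solution with negligible probability. Otherwise, apply (1) and (4) at $\hat p$. ∎

## 4 Evaluation

Our evaluation is theoretical. The constants are too large for experiments on current benchmarks.

### 4.1 Setup

**Attribute task:** The inputs are $\mathbf x\in[-1,1]^k$, and the $2k$ labels are $(i,+)$ and $(i,-)$. A classifier $g$ *errs* at $\mathbf x$ if it does not output $k$ labels, omits $(i,+)$ although $x_i=1$, or includes $(i,+)$ although $x_i=-1$.

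This requirement is mild. Smooth the base classifier that outputs the labels $(i,\operatorname{sign}x_i)$, with $\sigma\le1$. At most $k$ probabilities lie strictly on either side of $1/2$, and $\Phi(1)>5/6$. Hence no $\frac13$-faithful rule ever errs.

**Attack problem:** Consider the grid of mesh $1/N$ in $[-1,1]^k$. Two grid points are *neighbors* if their $\ell_\infty$-distance is at most $1/N$. The problem $\mathrm{LabelFlip}(\eta,N)$ takes a circuit for $g$ on this grid. It asks for a point where $g$ errs, or for neighbors with $|g(\mathbf x)\setminus g(\mathbf x')|\ge\eta k$.

### 4.2 Results

**Theorem 3 (Limits).**

*(a) Let $\gamma\le1/2$, $c\ge2k$, and $0<R\le\sigma$. There is a base classifier for which every $\gamma$-faithful rule loses at least $kR/(3\sigma)$ labels between two inputs at distance at most $R$. They can be found with $O(\sigma/R)$ queries.*

*(b) Let $g$ be any deterministic classifier that never errs on the attribute task. For all $N\geq1$ and $1\le m\le k$, neighbors with $|g(\mathbf x)\setminus g(\mathbf x')|\ge m/4$ exist and can be found with $(2N+1)^m$ queries.*

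*(c) For each $\eta\in(0,1/4]$, $\mathrm{LabelFlip}(\eta,N)$ is in PPAD, even if $N$ is part of the input. It is PPAD-complete for every sufficiently large constant $N\ge N_0(\eta)$.*

**Proposition 1 (Query attackers).** *Run the rule of Theorem 2 with oracle access to a suitable secret random instance. A computationally unbounded attacker making $Q$ queries to the rule finds a vector $p$ violating (5) with probability $O((Q+1)2^{-\lambda/2}\log c)$.*

*Proof.* See Appendix C for both statements. ∎

**Impact of $R$:** By (a), the exponent $1-\nu$ in Corollary 1 cannot be replaced by any exponent above $1$.

**Impact of $\lambda$:** By (b), $Q$ queries remove $\Omega(\min\{k,\log Q/\log(2N+1)\})$ labels at distance $\sqrt k/N$. Proposition 1 makes the additive term in (5) only $O(\log Q+\log\log c)$. For $Q\ge c$, this term is therefore optimal up to a factor logarithmic in $c$ and the inverse radius.

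**Necessity of the assumption:** Take $N\ge\sqrt k/R$ in (c). Suppose an efficiently samplable family of deterministic circuits never errs and prevents efficient attackers from replacing $k/4$ labels within distance $R$. That family is a hard distribution for a problem in PPAD.

## 5 Conclusion

Inputs at which many labels change together are unavoidable for accurate deterministic classifiers on the attribute task. If PPAD is hard on average and $k$ is large, LineGuard makes such inputs infeasible to find, with a nearly optimal dependence on the radius. Open problems include: 1) removing the slack $\nu$, 2) obtaining the exponent of Theorem 1 and the additive loss of Theorem 2 with one rule, and 3) reducing the constants to a practical size.

## A Proof of Theorem 1

On $\mathbb R^D$ we write $\|\zeta\|=\frac1D\sum_u|\zeta_u|$. We first prove three lemmas.

**Lemma 1.** *There are absolute constants $L_0$ and $\kappa\in(0,1/100)$ with the following property. Each $\lambda$-bit instance gives a map $F:\mathbb R^D\to[-1,1]^D$, with $4\lambda\le D=O(\lambda)$, such that:*

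*(a) $\|F(\zeta)-F(\zeta')\|_\infty\le L_0\|\zeta-\zeta'\|$.*

*(b) $F$ can be evaluated to accuracy $\iota$ in time $\mathrm{poly}(|\mathcal I|,1/\iota)$, using $O(1)$ evaluations of the circuits.*

*(c) If $\|F(\zeta)-\zeta\|\le2\kappa$, the evaluation at $\zeta$ finds a solution.*

*Proof.* For some constant $\Delta\in(0,1]$ there are codes $E:\{0,1\}^\lambda\to\{\pm1\}^\ell$ with $\lambda\le\ell=O(\lambda)$ and relative distance at least $\Delta$. They can be encoded, and decoded from a $\Delta/4$ fraction of errors, in polynomial time [16]. Put $D=4\ell$, $\rho=\Delta/2000$, and $\kappa=\rho/8$.

**Embedding the graph.** Delete isolated vertices and make each edge a unit segment. This gives a union $\Gamma$ of paths and cycles with path metric $d$. Cycles have length at least $2$. We write $a+s$ for the point reached from $a$ by moving a signed distance $s$ forward, stopping at an end of a path if necessary.

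The point $a$ at position $s\in[0,1]$ on the edge $u\to v$ has *phase* $s\bmod1$. We map it to four blocks of length $\ell$:
$$\varphi(a)=\Big(\cos(2\pi s)\mathbf 1,\ \sin(2\pi s)\mathbf 1,\ E_u+\min(2s,1)(E_v-E_u),\ E_u+\max(2s-1,0)(E_v-E_u)\Big).$$
This is consistent at vertices and is $7$-Lipschitz from $d$ to $\|\cdot\|_\infty$. Distinct edges have distinct tails and distinct heads. So two distinct points of equal phase hold different codewords in some block, and their images are at least $\Delta/2$ apart in $\|\cdot\|$.

Let $\psi(\zeta)\in\mathbb C$ have the means of the first two blocks as its real and imaginary parts. Then $\psi$ is $4$-Lipschitz and $|\psi(\varphi(a))|=1$. On the ball of radius $1/16$ around $\varphi(a)$ we have $|\psi|\ge3/4$. Hence
$$\vartheta_a(\zeta)=\frac1{2\pi}\arg\frac{\psi(\zeta)}{\psi(\varphi(a))}$$
is $1$-Lipschitz on this ball. We claim that
$$\|\varphi(a)-\varphi(b)\|=x<\Delta/16\quad\Longrightarrow\quad d(a,b)\le x.\tag{6}$$
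Indeed, the two phases differ by at most $x$. If the short arc between them contains $0$, move both points to their nearest vertices. Otherwise move $a$ inside its edge to the phase of $b$. The total movement is at most $x$. The new points have equal phase and images within $8x<\Delta/2$, so they coincide.

**Defining $F$.** Let $\varrho(\zeta)=\min_a\|\zeta-\varphi(a)\|/\rho$. If $\varrho(\zeta)<3$, choose $a$ with $\|\zeta-\varphi(a)\|<3\rho$ and put $\xi(\zeta)=a+\vartheta_a(\zeta)$.

By (6), any other choice is $b=a+s$ with $|s|=d(a,b)<6\rho$, and then $\vartheta_b=\vartheta_a-s$. So $\xi$ is well defined and locally $1$-Lipschitz. Moreover, $d(\xi(\zeta),a)\le\|\zeta-\varphi(a)\|$ for each admissible $a$. Define
$$F(\zeta)=\begin{cases}\varphi\big(\xi+(\tfrac12-\varrho)\big),&\varrho\le1,\\ (2-\varrho)\,\varphi(\xi-\tfrac12)+(\varrho-1)\,\varphi(0),&1\le\varrho\le2,\\ \varphi(0),&\varrho\ge2.\end{cases}$$
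The cases agree where they meet. The local Lipschitz constant is at most $7(1+1/\rho)+2/\rho\le10/\rho=:L_0$. This proves (a).

**Evaluation.** Suppose $\|\zeta-\varphi(a)\|<3\rho$. One of the last two blocks of $\varphi(a)$ encodes an endpoint of the edge of $a$. The signs of $\zeta$ differ from this codeword in at most a $12\rho<\Delta/4$ fraction of the positions.

We therefore decode both blocks and explore the graph to distance $3$ from the results. A grid search on these $O(1)$ edges approximates $\min(\varrho,3)$, and the formulas above then give $\xi$ and $F$. We report any solution among the explored vertices. This proves (b).

**Approximate fixed points.** Let $\|F(\zeta)-\zeta\|\le\rho/4$.

First suppose $F(\zeta)\in\varphi(\Gamma)$. Then $\varrho\le1/4$, so $F(\zeta)=\varphi(b)$ with $b=\xi+s$ and $s\in[1/4,1/2]$. But $d(\xi,b)\le\rho/4$. The forward move was therefore stopped, and $b$ is a solution.

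Otherwise $1<\varrho<2$, and $F(\zeta)=x\varphi(b)+(1-x)\varphi(0)$ with $x=2-\varrho$ and $b=\xi-\frac12\ne0$. If the backward move was stopped, then $b$ is a solution. Suppose it was not, so that $\psi(\varphi(b))=-\psi(\varphi(\xi))$. We have $\|\zeta-\varphi(\xi)\|\le2\rho+14\rho$, and hence $\|F(\zeta)-\varphi(\xi)\|\le17\rho$. Therefore
$$2x\le1-\operatorname{Re}\frac{\psi(F(\zeta))}{\psi(\varphi(\xi))}\le68\rho.$$
It follows that $\|\varphi(\xi)-\varphi(0)\|\le17\rho+2x\le85\rho<\Delta/16$. By (6), $d(\xi,0)<1/2$. This gives $b=0$, a contradiction. ∎

We fix $\mu=\kappa/6$, $K=16/\mu^2$, and $\Lambda=K(1+5L_0)$. A computation is *regular* if, in exact arithmetic, every $\zeta$ at which it evaluates $F$ satisfies $\|F(\zeta)-\zeta\|>\kappa$.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that the maps of Step 2 satisfy the following.*

*(a) $H_t$ is $\Lambda^t$-Lipschitz for $\|\cdot\|_\infty$.*

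*(b) If $|H_t(h)_i|\ge3/2$, then $H_s(h)_i=2\operatorname{sign}H_t(h)_i$ for all $s>t$.*

*(c) With probability at least $1-2^{-\lambda}$ over the table, for every $t\ge0$ and every $h$ whose computation is regular,*
$$\#\{i:|H_t(h)_i|<2\}\le4ne^{-t/K}+C_1\lambda.$$

*Proof.* (a) The weight factor in (2) lies in $[1/2,3/2]$. Suppose the state $(h,\ln w)$ changes by at most $x$ in each coordinate. The derivatives of $\zeta_u$ with respect to $h$ sum to at most $1$. Those with respect to $\ln w$ sum in absolute value to at most $4$. So $\zeta$ changes by at most $5x$, and $y$ by at most $5L_0x$.

The new $h$ therefore changes by at most $\Lambda x$. The new $\ln w$ changes by at most $x+\frac13(6+10L_0)x\le\Lambda x$.

(b) This follows from $|y_u|\le1$ and $K\ge4$.

(c) **A property of the table.** Let $t\ge1$, and let $U_1,\dots,U_t\subseteq[D]$ have density at least $\mu$. Call $i$ *missed* if $\pi_s(i)\in U_s$ for fewer than $\mu t/2$ rounds $s$. For fixed sets these events are independent. By the Chernoff bound, each has probability at most $e^{-\mu t/8}$.

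Put $m=\lceil en\,e^{-\mu t/16}+32D/\mu\rceil$. The probability that at least $m$ coordinates are missed is at most
$$(en/m)^me^{-\mu tm/8}\le e^{-\mu tm/16}\le e^{-2Dt}.$$
A union bound over the at most $2^{Dt}$ choices of sets, and over $t$, gives failure probability at most $2e^{-D}\le2^{-\lambda}$. Assume from now on that fewer than $m$ coordinates are missed for every choice.

**The total weight.** Write $d_u=|\zeta_u-y_u|\le3$. Within bucket $u$, the triangle inequality gives $\sum_iw_i|h_i-y_u|\ge d_u\sum_iw_i$. By (2), the total weight never increases, so it stays at most $n$.

**The weight of an undecided coordinate.** By regularity, the mean of $d_u$ exceeds $\kappa$ in each round $s$. So $U_s=\{u:d_u\ge\kappa/2\}$ has density at least $\mu$.

Suppose $|H_t(h)_i|<2$. By (b), coordinate $i$ never reached $\pm2$, so $|h_i-y_u|<2/K$ in each of the $t$ rounds. Its weight factor was thus always at least $1-\frac1{3K}\ge e^{-1/K}$. When $\pi_s(i)\in U_s$, the factor was at least $1+\frac\mu2-\frac1{3K}\ge e^{\mu/4}$. If $i$ is not missed, then
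$$\ln w_i\ge\mu^2t/8-t/K=t/K.$$
At most $ne^{-t/K}$ coordinates can have such a weight. Adding the missed coordinates, and using $\mu/16\ge1/K$, proves (c). ∎

**Lemma 3.** *Consider linear orders of a finite set $V$ that all agree on $V\setminus Z$. In each, take a prefix whose length lies between the integers $n_-$ and $n_+$. At least $n_--|Z|$ elements lie in every prefix. At most $2|Z|+n_+-n_-$ elements lie in some prefixes but not in all.*

*Proof.* An element of rank at most $n_--|Z|$ in $V\setminus Z$ is always included. An element of rank greater than $n_+$ in $V\setminus Z$ is never included. ∎

We now prove Theorem 1.

**Parameters.** Put
$$\theta=\nu/2,\qquad B=\lceil20^{1/\theta}\rceil,\qquad\beta=(4B)^{-1/\theta},$$
$$t=\lceil K\ln(8B/\beta)\rceil,\qquad J=\lceil2C_1\lambda/\beta\rceil,\qquad L_1=16B\Lambda^{t+1}.$$
For large $C$ we have $k\ge(6J)^T$. In particular, padding leaves at most $2c$ labels. All nodes use the same table, and we assume it satisfies Lemma 2(c).

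**Running time and precision.** Each label occurs in $O(B^T)\le O(k)$ pairs $(V,W)$. The vectors $h$ in Step 3 are Lipschitz functions of the scores and do not depend on any set $A$. By the proof of Lemma 2(a), each round amplifies numerical errors by at most $\Lambda$.

Inverse-polynomial precision therefore gives each $\chi_j$ to within $1/4$ and each $\zeta$ to within $\kappa/(L_0+1)$. By Lemma 1, a computation that is not regular then finds a solution. It remains to prove (4) when the computation at $p$ is regular.

**Unstable labels.** Changing $p$ by at most $r$ changes the scores by at most $\varepsilon=2r$. Let $Z(V,W)$ be the set of labels whose membership in $A(V,W)$ is not constant over the $\ell_\infty$-ball of radius $\varepsilon$ around $z$. All masses $M$ below are evaluated at $z$.

Note that $1/\omega=O((c/k)^\theta)$. If $L_1\varepsilon>\omega$, the right side of (4) is therefore negative for large $C$. Otherwise, let $T'\le T$ be the largest integer with $\omega B^{-T'}\ge L_1\varepsilon$. A pair $(V,W)$ at depth $T'-u$ then satisfies
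$$L_1\varepsilon/|W|\le B^{-u}.\tag{7}$$
For such a pair, we prove by induction on $u\ge0$ that
$$|Z(V,W)|\le3\cdot20^u\,X+(3J)^u,\qquad X=|V|^\theta\big(B^{-u}M(V,W)\big)^{1-\theta}.\tag{8}$$

For $u=0$, (3) shows that an unstable label has its score within $\varepsilon\le|W|$ of $W$. It contributes at least $1/e$ to $M(V,W)$. Since $M(V,W)\le|V|$, we get $|Z(V,W)|\le eM(V,W)\le3X$.

Now let $u\ge1$. Write $M_j=M(V_j,W)$, $X_j=|V_j|^\theta(B^{-u}M_j)^{1-\theta}$, and $Y=3\cdot20^{u-1}$. We have
$$\sum_bM(V_j,W_b)\le5M_j.\tag{9}$$
To see this, note that a score inside $W$ contributes at most $1+2\sum_{l\ge0}e^{-l}<5$ to the left side. A score at distance $x>0$ from $W$ contributes at most $2e^{-Bx/|W|}$.

The function $\ln M(V_j,W_b)$ is $B/|W|$-Lipschitz in the scores. So $h$ moves by at most $8B\varepsilon/|W|$ over the ball. By (7) and Lemma 2(a), $H_t(h)$ moves by at most $1/2$, and $v$ moves by at most $B^{-u}$.

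Call child $j$ *settled* if $|H_t(h)_{jb}|=2$ for all $b$, at the scores $z$. By Lemma 2(c), at most $4JBe^{-t/K}+C_1\lambda\le\beta J$ children are unsettled.

**Settled children.** By Lemma 2(b), the values $v_{jb}$ lie in $\{0,1\}$ and are constant on the ball. At least one equals $1$, because a subinterval of least mass has $h_{jb}=2$. Let $b$ be the first index with $v_{jb}=1$. The selected prefix is $A(V_j,W_b)$ throughout the ball.

Since $v_{jb}=1$, we have $h_{jb}>-2$. By (9), $M(V_j,W_b)\le5eM_j/B\le14M_j/B$. By induction, this child contributes at most
$$14YX_j+(3J)^{u-1}$$
unstable labels.

**Unsettled children.** Let $Z_j=\bigcup_bZ(V_j,W_b)$. Induction, Hölder's inequality, and (9) give
$$|Z_j|\le Y|V_j|^\theta B^\theta\big(5B^{1-u}M_j\big)^{1-\theta}+B(3J)^{u-1}\le5BYX_j+B(3J)^{u-1}.$$
Labels outside $Z_j$ keep their relative order over the ball. Each $|A_b|$ moves by at most $|Z_j|$. At the scores $z$, (3) gives $|A_1|-|A_B|\le M_j$. Hence $\chi_j$ moves by at most $|Z_j|+B^{-u}M_j$.

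The prefix lengths therefore lie in a range of width at most $2|Z_j|+2B^{-u}M_j+2$. Also $B^{-u}M_j\le X_j$, since $M_j\le|V_j|$. By Lemma 3, this child contributes at most
$$4|Z_j|+2X_j+2\le22BYX_j+4B(3J)^{u-1}+2.$$

**Summing over children.** Hölder's inequality gives $\sum_jX_j\le X$. Over the unsettled children alone, it bounds the sum by $\beta^\theta X=X/(4B)$. Since $4B\beta\le1$,
$$|Z(V,W)|\le\big(14+\tfrac{22}4\big)YX+2J(3J)^{u-1}+J\le20YX+(3J)^u.$$
This proves (8).

**The root.** We have $\tau\ge\gamma/2$. Consider a dummy label, or a label $i>k$ with $p_i\le\gamma/4$. Its score is at distance at least $\gamma/8$ from both root windows, so it contributes at most $k/(ec)$ to the mass. At most $k+4k/\gamma$ other labels exist. Each root mass is therefore at most $6k/\gamma$.

Let $Z$ be the union of the unstable sets for the two root windows. Apply (8) with $u=T'$. Since $20\le B^\theta$ and $(3J)^T\le k2^{-T}$,
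$$|Z|=O\Big(k(c/k)^\theta B^{-T'(1-\nu)}+k2^{-T}\Big).$$
By the choice of $T'$, we have $B^{-T'}\le2^{-T}+2BL_1r/\omega$. Using $1/\omega=O((c/k)^\theta)$ again gives
$$|Z|\le Ck\,(c/k)^\nu(r+2^{-T})^{1-\nu}.$$
Finally, the output is the prefix of length $k$ in the order that lists $A^+$, then $A^-\setminus A^+$, then the rest, with ties broken by index. Lemma 3 gives $|\mathrm{Core}(p,r)|\ge k-|Z|$. ∎

## B Proof of Theorem 2

Use Step 4 with $\omega=\gamma/8$, and replace Step 3 as follows. Map $W$ increasingly and affinely onto $[-2,2]$. Apply this map to the scores and clip, obtaining $h\in[-2,2]^c$. Put $t^*=\lceil K\ln c\rceil$, compute $H_{t^*}(h)$ to within $1$, and let $A([c],W)$ be the set of positive coordinates.

Lemma 2(b) gives (3), so the rule is $\gamma$-faithful. It evaluates $F$ only $2t^*$ times. Since $\Lambda^{t^*}=\mathrm{poly}(c)$, the precision argument of Appendix A applies. We may thus assume that the computation is regular.

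Changing $p$ by at most $r$ changes $h$ by at most $64r/\gamma$. Let $t\le t^*$ be the largest nonnegative integer with $64\Lambda^tr/\gamma\le1/2$. If there is none, (5) is trivial for large $C_0$.

By Lemma 2(a) and (b), coordinates with $|H_t(h)_i|=2$ keep their membership. By Lemma 2(c), at most $8ce^{-t/K}+2C_1\lambda$ labels are unstable over the two windows. With $a_0=1/(K\ln\Lambda)$, the choice of $t$ gives
$$e^{-t/K}\le\max\{1/c,\ (128\Lambda r/\gamma)^{a_0}\}.$$
Lemma 3 completes the proof. ∎

## C Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3(a).** Let $f(x)=\{1,\dots,k\}$ for $x\ge0$ and $f(x)=\{k+1,\dots,2k\}$ for $x<0$. Since $2\Phi(1)-1>1/2$, a faithful rule outputs these two disjoint sets at $x=\sigma$ and $x=-\sigma$. Walk between these points in $\lceil2\sigma/R\rceil\le3\sigma/R$ equal steps. Some step loses at least $kR/(3\sigma)$ labels. ∎

**Proof of Theorem 3(b).** Fix the last $k-m$ coordinates at $1$. On the remaining grid, define $v(\mathbf x)\in\{\pm1\}^m$ by $v_i(\mathbf x)=1$ if and only if $(i,+)\in g(\mathbf x)$. Extend $v$ affinely over the standard Freudenthal triangulation, in which the vertices of each simplex are pairwise neighbors. On the facet $x_i=\pm1$ we have $v_i=\pm1$.

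By Brouwer's theorem, $\mathbf x\mapsto\mathrm{clip}_{[-1,1]}(\mathbf x-v(\mathbf x))$ has a fixed point $\mathbf x^*$. The boundary values force $v(\mathbf x^*)=0$. Write $\mathbf x^*=\sum_aw_a\mathbf x^a$ as a convex combination of the vertices of its simplex. Then
$$\|v(\mathbf x^*)\|_2^2=\sum_{a,b}w_aw_b\langle v(\mathbf x^a),v(\mathbf x^b)\rangle,\tag{10}$$
so some pair has inner product at most $0$. Its two sign vectors differ in at least $m/2$ positions. The two predictions thus have symmetric difference at least $m/2$. They have equal size, so each loses at least $m/4$ labels relative to the other. Querying the whole $m$-dimensional grid finds such a pair. ∎

**Proof of Theorem 3(c).** For membership, take $m=k$ above, and overwrite $v_i$ by $x_i$ at grid points with $|x_i|=1$. We use the following standard fact [10, 17]. For a polynomial-time computable self-map of a cube with a given Lipschitz constant, finding a point displaced by at most $\iota$ in $\ell_\infty$ is in PPAD, with the constant and $\iota$ written in binary.

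Take $\iota=1/(4Nk)$, and let $\mathbf x^*$ be such a point. If $v_i(\mathbf x^*)>\iota$, then $x_i^*\le-1+\iota$. This gives $v_i(\mathbf x^*)\le-1+2N\iota<0$, a contradiction. The negative case is symmetric, so $\|v(\mathbf x^*)\|_2^2\le k\iota^2<1$.

The inner products in (10) are integers, so one is at most $0$. Either $g$ errs at one of the corresponding two vertices, or the pair solves LabelFlip.

For hardness, fix a constant $t$ with $2e^{-t/K}<\eta$, and let $N\ge4\Lambda^t$. Given $\mathcal I$, put $k=D^t$ and identify $[k]$ with $[D]^t$. Let $\pi_s(i)$ be the $s$th entry of $i$.

The entries of a uniform $i$ are independent. So for any sets $U_s$ as in Lemma 2, at most an $e^{-\mu t/8}\le e^{-t/K}$ fraction of the coordinates are missed. The proof of Lemma 2(c) then shows that a regular computation leaves fewer than $\eta k$ coordinates with $|H_t|<2$.

Define $g(\mathbf x)$ to contain the labels $(i,\operatorname{sign}\hat H_i)$, where $\hat H$ is $H_t(2\mathbf x)$ computed to within $1$ and $\operatorname{sign}0=+$. This circuit can be built in polynomial time. By Lemma 2(b), it never errs.

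Between neighbors, $H_t$ changes by at most $2\Lambda^t/N\le1/2$. So if the computation at $\mathbf x$ is regular, every neighbor loses fewer than $\eta k$ labels. Any solution of LabelFlip therefore contains a point whose computation is not regular. That computation finds a solution of $\mathcal I$. ∎

**Proof of Proposition 1.** Put $m=2^{\lfloor\lambda/2\rfloor}$. Let the graph be a single path from $0$ through $m$ uniformly random distinct nonzero strings, with all other vertices isolated.

Consider an algorithm making $q\le m/4$ queries to the graph, counting its output as a query. Call a query *lucky* if it hits a path vertex outside the prefix revealed so far. Before the first lucky query, the unrevealed path vertices are uniformly distributed among at least $2^{\lambda-1}$ unseen strings. Each query is thus lucky with conditional probability at most $2m/2^\lambda\le2/m$.

Without a lucky query, the revealed prefix has at most $q<m$ edges, so the end is not found. The success probability is therefore at most $4q/m$, and this bound is trivial for $q>m/4$.

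Simulating the attacker, and then evaluating the rule at its output, takes $q=O((Q+1)\log c)$ graph queries. By Theorem 2, an output violating (5) reveals the end of the path, except when the table fails. That happens with probability at most $2^{-\lambda}$. ∎
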